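\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Round Complexity of Uniform Price Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exchange that runs a call auction has to trade as much as possible at a single price. Garg and Sarswat showed that this takes linear time for $n$ orders of arbitrary quantities. We ask how many adaptive rounds of queries to the prices it takes. For orders of unit quantity, known randomized selection algorithms use $O(n)$ comparisons in a constant number of rounds.

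We show that arbitrary quantities rule this out. For every $k$, the randomized $k$-round comparison complexity is $\Theta(n^{1+1/(2^k-1)})$, with absolute constants. Thus $O(n)$ comparisons take $\log\log n\pm O(1)$ rounds. If a query may be any predicate of two prices and the prices are polynomially bounded, then $O(n)$ queries take $\log^* n\pm O(1)$ rounds. The $k$-round lower bounds use quantities up to $n^{k+2}$, hold even for computing the traded volume, and extend to the weighted median. Quantities of size $n^{\Omega(k)}$ are necessary for them.
\end{abstract}

\paragraph{Key words:} Call Auctions, Weighted Selection, Parallel Comparisons, Round Complexity.

\section{Introduction}

We consider a market for a single product. Each buyer submits a \emph{bid}, stating a quantity and the highest price per unit that the buyer accepts. Each seller submits an \emph{ask}, stating a quantity and the lowest price per unit that the seller accepts. The exchange then faces the following task.

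\begin{description}
\item[Task:] Choose one price, and trade as many units as possible between traders who accept it.
\end{description}

Garg and Sarswat~\cite{GS24} solved this task in linear time. Their method can be outlined as follows.

\begin{description}
\item[Algorithm:] Find the median bid. Cut the asks at the point where the cheaper asks supply exactly what the higher half of the bids demands. If the two orders at the cuts can trade, match the two better parts; otherwise, discard the two worse parts. Repeat on what is left, exchanging the roles of bids and asks.
\end{description}

The running time is optimal up to a constant factor. However, each halving step has to wait for the previous one. Waiting matters when the work is spread over many machines, or when the prices have to be elicited from the traders. If all quantities are one, almost all of the waiting can be avoided: the task is then a selection problem, which random sampling solves with $O(n)$ comparisons made in a constant number of batches, or \emph{rounds}. This suggests a question.

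\begin{description}
\item \textbf{For arbitrary quantities, do $O(n)$ queries in $O(1)$ rounds still suffice?}
\end{description}

They do not, and we determine the number of rounds up to an additive constant.

\begin{theorem}\label{thm:baby1}
For randomized algorithms that make $O(n)$ price comparisons on $n$ orders of arbitrary quantities, $\log\log n\pm O(1)$ rounds are necessary and sufficient for the task.
\end{theorem}

\begin{theorem}\label{thm:baby2}
Let the prices lie in $\{0,\dots,n\}$ and the quantities be arbitrary. For randomized algorithms that evaluate $O(n)$ arbitrary predicates of two prices, $\log^* n\pm O(1)$ rounds are necessary and sufficient for the task.
\end{theorem}

Both statements are the end points of trade-offs between rounds and queries. We fix the terminology before stating these.

\subsection{Preliminaries}

Bids and asks are called \emph{orders}. An order has a unique id, a unique timestamp, a nonnegative integer price, and a positive integer quantity. A \emph{book} consists of a set $B$ of bids and a set $A$ of asks, and $n=|B|+|A|$. The total quantity of the bids is $\vol(B)$. Logarithms have base two, $\log^{(k)}$ is the $k$-fold iterated logarithm, and $\log^* n$ is the least $k$ with $\log^{(k)}n\le1$.

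\begin{definition}[uniform matching, $\OPT$, fair]
A \textbf{uniform matching} at price $p$ pairs units of asks priced at most $p$ with units of bids priced at least $p$, using each unit at most once. Its \textbf{volume} is the number of pairs. The largest volume of a uniform matching is denoted by $\OPT$.

Higher bids and lower asks are more competitive, with ties going to the earlier timestamp. A matching is \textbf{fair} if an order trades only when all more competitive orders on its side trade in full.
\end{definition}

We prove upper bounds for the first problem below, which is Problem~2 of~\cite{GS24}, and lower bounds for the second. A solution to the first solves the task, and a solution to the task solves the second.

\begin{description}
\item[Matching problem] Find a fair uniform matching of volume $\OPT$. The price may be specified by naming an order that has this price.
\item[Volume problem] Compute $\OPT$.
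\end{description}

We use the two models of~\cite{GS24}. In both, the algorithm knows everything about the book except the prices.

\begin{description}
\item[The comparison model:] A query compares the prices of two orders.
\item[The binary query model:] A query evaluates a Boolean function, chosen by the algorithm, on the prices of at most two orders.
\end{description}

Following Valiant~\cite{Val75}, a \emph{$k$-round algorithm} makes its queries in $k$ batches, and each batch depends only on the answers to earlier batches. Other computation is free. Algorithms may be randomized. They must respect their bounds on rounds and queries in every run, and be correct with probability at least $2/3$ on every input.

\subsection{Results, techniques, and discussion}

The following was known.

\begin{itemize}
\item The matching problem was solved in $O(n\log n)$ time in~\cite{WWW98,NSS21}, and in $O(n)$ time in~\cite{GS24}. These works do not consider rounds. For unit quantities, an optimal price is an order statistic of all the prices~\cite{WWW98}.
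\item Deterministic selection with $n$ comparisons per round takes $\Theta(\log\log n)$ rounds~\cite{Val75,AKSS89}. For fixed $k$, finding the median deterministically in $k$ rounds takes $n^{1+1/(2^k-1)}$ comparisons, up to logarithmic factors~\cite{Pip87}.
\item Randomization defeats these lower bounds. Reischuk~\cite{Rei85} selects with $O(n)$ comparisons in $O(1)$ rounds. Four rounds suffice both for selecting an element~\cite{BB90} and for partitioning the input around it~\cite{BMW16}.
\end{itemize}

We know of no earlier superconstant round lower bound for randomized algorithms with $O(n)$ queries, either for uniform price matching or for weighted selection. Our first result says that with quantities, randomized algorithms face the exponent $1+1/(2^k-1)$ as well.

\begin{theorem}[Result 1]\label{thm:one}
For all $n\ge2$ and $k\ge1$, the optimal number of comparisons of a $k$-round algorithm is $\Theta(n^{1+1/(2^k-1)})$, for both the matching problem and the volume problem. The implied constants are absolute. The lower bound holds for quantities at most $n^{k+2}$.
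\end{theorem}

A binary query can read a bit of a price. This helps a great deal when prices are short, but not enough to give a constant number of rounds.

\begin{theorem}[Result 2]\label{thm:two}
Fix an integer $c\ge1$, let prices range over $\{0,\dots,n^c\}$, and let $1\le k<\log^* n$. Every $k$-round algorithm for the volume problem makes $\Omega(n\log^{(k)}n)$ binary queries, even for quantities at most $n^{k+2}$. With $k+1$ rounds, $O(n\log^{(k)}n)$ binary queries solve the matching problem for arbitrary quantities.
\end{theorem}

Theorems~\ref{thm:baby1} and~\ref{thm:baby2} follow immediately. For each fixed $k$, the quantities in the lower bounds are polynomial in $n$. Their exponent has to grow linearly with $k$, as the next result shows.

\begin{theorem}[Result 3]\label{thm:three}
Let quantities range over $\{1,\dots,n^q\}$, where the integer $q\ge1$ may depend on $n$, and allow $n$ queries per round. For both problems, the optimal number of rounds is $\Theta(\min\{q,\log\log n\})$ in the comparison model. It is $\Theta(\min\{q,\log^* n\})$ in the binary query model with prices as in Theorem~\ref{thm:two}.
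\end{theorem}

Garg and Sarswat remark that running time linear in the total quantity is much easier to achieve than running time linear in the number of orders. Our results show that, in terms of rounds, multi-unit orders are provably harder than unit orders. They also separate the weighted median from the ordinary median (Remark~\ref{rem:median}).

The lower bounds are our main contribution. We arrange the prices along the leaves of a tree, and choose the quantities so that supply meets demand at the end of a hidden path. The exact supply below one node of the path determines the next node. A random sample estimates this supply, but an estimate does not reveal the next node. Before the algorithm knows the current node, it cannot afford the exact supply at all the candidates. It therefore advances by about one level per round.

In the comparison model, each step of the path is encoded by one displaced ask among many decoys. A binary query could recognize a displaced ask from its price. For that model, we instead encode each step by a small deviation in the number of asks below a price, and prove that a shallow decision tree can predict only a few of these deviations.

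\subsection{Other related work}

Encoding a path in a tree by shifting ranks is an idea from streaming lower bounds for the median~\cite{GM09,CCM16}. Those instances are unweighted, and hence easy in our models. Our level-by-level arguments are in the tradition of round elimination~\cite{MNSW98}. Independent sets in the graph of queries are a classical tool~\cite{Val75}, and Boppana~\cite{Bop94} studied binary queries for element distinctness.

Our algorithms adapt standard techniques: random pivots~\cite{FR75,Rei85}, and splitting into a tower-like growing number of parts~\cite{GT88}. PRAM algorithms for weighted selection appear in~\cite{HNO97}. The need for interaction in markets with many different goods is studied in~\cite{DNO14,ANRW15}. Here there is one good, and each trader has a single private number.

\medskip\noindent\textbf{Organization of the paper.} Section~\ref{sec:pointer} describes the books used in both lower bounds. Sections~\ref{sec:comp} and~\ref{sec:bin} prove the lower bounds of Theorems~\ref{thm:one} and~\ref{thm:two}. Section~\ref{sec:alg} gives the algorithms and proves Theorem~\ref{thm:three}. Section~\ref{sec:concl} lists open questions.

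\section{Encoding a path in a book}\label{sec:pointer}

Fix $k\ge1$ and integers $b_1,\dots,b_{k+1}\ge2$. Put $N_0=1$ and $N_t=b_1\cdots b_t$. Consider the tree whose nodes at level $t$ are numbered $0,\dots,N_t-1$, where node $v$ at level $t\le k$ has the children $b_{t+1}v+c$ for $0\le c<b_{t+1}$. A \emph{path} is given by digits $c_1,\dots,c_{k+1}$ with $0\le c_t<b_t$. Its nodes are
\[
v_0=0,\qquad v_{t+1}=b_{t+1}v_t+c_{t+1}.
\]

\begin{definition}[pointer book]
A \textbf{pointer book} consists of
\begin{itemize}
\item a unit bid $r_u$ for each leaf $u$, whose price $p_u$ is strictly increasing in $u$;
\item a \emph{top bid} of quantity $D$, priced above all the $p_u$;
\item groups $G_0,\dots,G_k$ of asks;
\item \emph{padding}, namely unit asks priced above all other orders, which bring the number of orders to $n$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:pointer}
Let $Z_{k+1}=1$. For $0\le t\le k$, let $\alpha_t,\beta_t,Z_t$ be integers with
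\[
Z_t=\beta_t+b_{t+1}Z_{t+1}\qquad\text{and}\qquad b_{t+1}Z_{t+1}\le\alpha_t\le\beta_t.
\]
Put $\tau=\sum_t\alpha_t$ and $D=\tau-N_{k+1}$. Then $1\le D\le Z_0$. Consider a pointer book with this $D$, and a path that ends at the leaf $v=v_{k+1}$. Suppose that, for each $t$, the asks of $G_t$ priced at most $p_v$ have total quantity
\begin{equation}\label{eq:supply}
\alpha_t+\beta_tv_t-Z_{t+1}c_{t+1}.
\end{equation}
Then $\OPT=\tau-v$.
\end{lemma}

\begin{proof}
We have $\alpha_0\ge b_1Z_1\ge N_{k+1}$ and $\alpha_1\ge1$, so $D\ge1$. Also $Z_t\ge\alpha_t+Z_{t+1}$, so $D\le\tau\le Z_0$.

Expression~\eqref{eq:supply} equals $\alpha_t+Z_tv_t-Z_{t+1}v_{t+1}$. The sum over $t$ telescopes, so the asks priced at most $p_v$ supply $\tau-v$ units. The bids priced at least $p_v$ demand $D+N_{k+1}-v=\tau-v$ units. Hence $\tau-v$ units can be traded at price $p_v$. A lower price cannot increase the supply, and a higher price cannot increase the demand.
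\end{proof}

Each lower bound uses a random pointer book in which only the prices are random. Computing $\OPT$ then amounts to finding the leaf $v$. By fixing the coins, it suffices to show that every deterministic algorithm finds $v$ with probability less than $2/3$.

\begin{remark}\label{rem:median}
List the units of the book by price, with asks before bids at equal prices. Exactly $(\tau-v)+v=\tau$ units precede $r_v$. So selecting the element of weighted rank $\tau+1$ also reveals $v$. Adding one element of suitable weight at one end makes $r_v$ the weighted median. Both lower bounds therefore hold for the weighted median with weights $n^{O(k)}$.
\end{remark}

\begin{remark}\label{rem:linear}
In either model, the volume problem needs at least $(n-1)/6$ queries. Take one unit bid and $n-1$ unit asks priced above it. Lowering the price of any one ask can change $\OPT$, so each ask must be involved in a query with probability at least $1/3$.
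\end{remark}

\section{Comparison lower bound}\label{sec:comp}

In this section we prove the following statement.

\begin{proposition}\label{prop:comp}
Let $n$ and $\lambda\ge1$ be powers of two with $(2^{23}\lambda)^{2^k-1}\le n$. No $k$-round algorithm with at most $\lambda n$ comparisons per round solves the volume problem for quantities at most $n^{k+2}$.
\end{proposition}

This implies the lower bound of Theorem~\ref{thm:one}. By padding, we may round $n$ down to a power of two. For an algorithm with $T$ comparisons, let $\lambda$ be the least power of two that is at least $\max\{1,T/n\}$. Then $\lambda=O(T/n)$ by Remark~\ref{rem:linear}, and $\lambda>2^{-23}n^{1/(2^k-1)}$ by the proposition.

\subsection{The hard distribution}

For $0\le t\le k$, put
\[
n_t=2^{-t-2}n,\qquad \eps_t=2^{-t-5},\qquad \rho_t=\frac{4\lambda n}{\eps_t^2n_t}=2^{3t+14}\lambda .
\]
The tree is given by $N_t=\rho_t^{\,t}N_0N_1\cdots N_{t-1}$ for $1\le t\le k$, and $N_{k+1}=2N_k$. By induction, $N_t=2^{-6t}(2^{23}\lambda)^{2^t-1}$ for $t\le k$. Hence $N_{k+1}\le2^{1-6k}n\le n_k$. All these numbers are powers of two, so $N_{t+1}$ divides $n_t$.

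\paragraph{Quantities.} The group $G_t$ has $n_t$ asks, divided into \emph{teams} of $N_t$ asks. Each team has a \emph{label} in $\{0,\dots,b_{t+1}-1\}$, and all labels are equally frequent. Starting from $Z_{k+1}=1$, we define the following for $t=k,\dots,0$. An ask of $G_t$ with label $c$ has quantity $(b_{t+1}-c)Z_{t+1}$. Let $\beta_t$ be the total quantity of one ask from each team of $G_t$, let $\alpha_t=b_{t+1}Z_{t+1}$, and let $Z_t=\beta_t+b_{t+1}Z_{t+1}$.

Since some team has label $0$, we have $\alpha_t\le\beta_t$. Moreover $Z_t\le nb_{t+1}Z_{t+1}$, so every quantity is at most $Z_0\le n^{k+1}N_{k+1}\le n^{k+2}$. Before padding there are fewer than $n$ orders.

\paragraph{Prices.} Each team of $G_t$ is assigned to the nodes at level $t$ by an independent, uniformly random bijection. The node that receives an ask is its \emph{owner}. The \emph{block} of a leaf $u$ is the one-element list $(r_u)$. The block of an internal node consists of the blocks of its children, from left to right, followed by the asks that it owns, in order of id. Let $H_0$ be the block of the root, followed by the top bid and the padding.

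We now choose the path. For $t=0,\dots,k$, let the \emph{key} $\kappa_t$ be a uniformly random ask owned by $v_t$, and let $c_{t+1}$ be its label. Obtain $H_{t+1}$ from $H_t$ by moving $\kappa_t$ to the front of the block of $v_t$. The price of an order is its position in $H_{k+1}$.

The asks of $G_t$ that precede $r_{v_{k+1}}$ are $\kappa_t$ and those owned by the nodes $0,\dots,v_t-1$. Their total quantity is~\eqref{eq:supply}, so Lemma~\ref{lem:pointer} applies.

\subsection{A simulated run}

Fix a deterministic algorithm. In its \emph{simulated run}, round $j$ is answered according to $H_j$ instead of $H_{k+1}$. These answers may be inconsistent, so we first extend the algorithm arbitrarily to all sequences of answers, within the same budget.

\begin{lemma}\label{lem:key}
Let $1\le s\le k$. With probability at least $1-2s\eps_s$, rounds $1,\dots,s$ of the simulated run do not compare $\kappa_s$ with another order in the block of $v_s$.
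\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
The lists $H_j$ and $H_{k+1}$ disagree only on pairs consisting of a key $\kappa_s$, with $s\ge j$, and another order in the block of $v_s$. By Lemma~\ref{lem:key}, the real and the simulated run therefore coincide, except with probability at most $\sum_{s\ge1}2s\eps_s=1/8$.

The output of the simulated run depends only on the owners and on $\kappa_0,\dots,\kappa_{k-1}$. Given these, $c_{k+1}$ is a uniformly random bit. So this output equals $\OPT$ with probability at most $1/2$, and the real run is correct with probability at most $5/8<2/3$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

Fix $s$, and write $\eps=\eps_s$ and $\rho=\rho_s$. All rounds below belong to the simulated run. We track how precisely the algorithm has located the asks of $G_s$.

For $0\le j\le s$, put $R_j=\rho^{\,j}N_0\cdots N_{j-1}$. Divide the nodes at level $s$ into $R_j$ equal intervals, called \emph{$j$-cells}. We have $R_0=1$, $R_s=N_s$ and $R_j=\rho N_{j-1}R_{j-1}$, so each partition refines the previous one. Also $N_j$ divides $R_j$, so each $j$-cell lies below a single node at level $j$.

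If an order lies in the block of a node at level $s$, that node is its \emph{home}. The home of an ask owned by a node above level $s$ is the last level-$s$ descendant of its owner. The top bid and the padding have no home. Homes are nondecreasing along $H_0$. The $j$-cell of an order is the $j$-cell containing its home.

An ask of $G_s$ is \emph{exposed in round $j$} if it is compared in that round with an order in the same $j$-cell. It is \emph{hidden} until it is first exposed. It suffices to show that, for each $j\le s$, the key $\kappa_s$ is first exposed in round $j$ with probability at most $2\eps$.

\begin{claim}\label{cl:uniform}
Fix the owners of the asks outside $G_s$, and the keys $\kappa_0,\dots,\kappa_{s-1}$. For $0\le j\le s$, let the \emph{$j$-record} consist of the $j$-cell of every ask of $G_s$, the set of asks exposed in rounds $1,\dots,j$, and the owners of these exposed asks. The $j$-record determines the answers in rounds $1,\dots,j$. Given the record, the assignment of owners in $G_s$ is uniform among the assignments that have the recorded cells and owners.
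\end{claim}

\begin{proof}
The fixed data are independent of the assignment in $G_s$, which is thus uniform. Take one assignment, and a second one that has the cells and owners in the $j$-record of the first. We show by induction on $i\le j$ that round $i$ has the same queries, exposures and answers under both. The two assignments then have the same record, and the claim follows.

The queries agree by induction. The exposures depend only on the queries and the $i$-cells, so they agree too. Consider a comparison in round $i$. If it involves no ask that is hidden after round $j$ under the first assignment, its answer is determined by the fixed data and the recorded owners.

Otherwise it compares such an ask $a$ with an order $y$, and $y$ has no home or lies in another $i$-cell. If $y$ has no home, it follows $a$. If $y$ has a home and is not a key that has been moved in $H_i$, the two cells determine the answer. Finally, if $y=\kappa_t$ with $t<i$, then $y$ precedes $a$ exactly when the level-$t$ ancestor of the owner of $a$ is at least $v_t$. This ancestor is determined by the $i$-cell of $a$.
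\end{proof}

Fix $1\le j\le s$, and let $E_j$ be the set of asks first exposed in round $j$. Condition on the fixed data of the claim and on the $(j-1)$-record. This determines the queries of round $j$.

A \emph{class} is the set of asks that belong to one team, lie in one $(j-1)$-cell, and are hidden after round $j-1$. By Claim~\ref{cl:uniform}, the classes are assigned by independent uniform bijections to the nodes of their cells that are not taken by exposed teammates. A team has $N_s/R_{j-1}$ asks in each $(j-1)$-cell. Call a class \emph{large} if it has at least $\eps N_s/R_{j-1}$ members, and \emph{small} otherwise.

Suppose that round $j$ compares an ask $a$ from a large class of size $h$ with an order $y$. Note that $h\ge\eps\rho\ge2$. Given the home of $y$, the owner of $a$ is uniform on at least $h-1\ge h/2$ nodes. At most $N_s/R_j$ of them lie in the $j$-cell of $y$. So this comparison exposes $a$ with probability at most
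\[
\frac{2R_{j-1}}{\eps R_j}=\frac{2}{\eps\rho N_{j-1}}.
\]
There are at most $\lambda n$ comparisons, with two orders each. Hence the expected number of members of $E_j$ in large classes is at most
\[
\frac{4\lambda n}{\eps\rho N_{j-1}}=\frac{\eps n_s}{N_{j-1}}.
\]
Let $F$ be the set of the $n_s/N_{j-1}$ asks of $G_s$ whose owners lie below $v_{j-1}$. The level-$s$ nodes below $v_{j-1}$ form a union of $(j-1)$-cells, so at most $\eps|F|$ members of $F$ are in small classes. Removing the conditioning, we get $\E|E_j\cap F|\le2\eps n_s/N_{j-1}$.

Now condition instead on all the owners and on $\kappa_0,\dots,\kappa_{j-2}$. These determine $H_1,\dots,H_{j-1}$, hence the queries of rounds $1,\dots,j$, and hence $E_j$. They also determine $v_{j-1}$ and $F$. Every node owns equally many asks of each label, so the digits $c_j,\dots,c_s$ are still independent and uniform. Thus $\kappa_s$ is uniform on $F$. It follows that
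\[
\Pr[\kappa_s\in E_j]=\frac{N_{j-1}}{n_s}\,\E|E_j\cap F|\le2\eps .
\]
This proves Lemma~\ref{lem:key}.\qed

\section{Binary query lower bound}\label{sec:bin}

In this section we prove the following statement.

\begin{proposition}\label{prop:bin}
There is an absolute constant $C$ with the following property. Let $\lambda\ge1$ be an integer with $20C\lambda\le\log^{(k)}n$. No $k$-round algorithm with at most $\lambda n$ binary queries per round solves the volume problem for prices at most $n$ and quantities at most $n^{k+2}$.
\end{proposition}

For an algorithm with $T$ queries, we take $\lambda=\lceil T/n\rceil$ and use Remark~\ref{rem:linear}. This gives the lower bound of Theorem~\ref{thm:two}. We first study a single group of asks, with no restriction on rounds.

\subsection{Most prefix counts are unpredictable}

Let $N\ge1$, $b\ge2$ and $\mu\ge4Nb^2$ be integers, and put $m=(N+1)\mu$. We view $x\in\{0,\dots,N\}^m$ as placing coordinate $i$ in \emph{bucket} $x_i$. For each \emph{node} $v\in\{0,\dots,N-1\}$, which we picture between the buckets $v$ and $v+1$, define
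\[
f_x(v)=\mu(v+1)-|\{i: x_i\le v\}|.
\]
Let $X=X(N,b,\mu)$ be the set of all $x$ with $0\le f_x(v)<b$ for every $v$. Throughout this subsection, $x$ is uniform on $X$.

\begin{lemma}\label{lem:prior}
For all $v$ and $c$, we have $\Pr[f_x(v)=c]\le2/b$.
\end{lemma}

\begin{proof}
Each of the $b^N$ choices of $f_x$ prescribes bucket sizes $\mu+e_a$, where $|e_a|<b$ and $\sum_ae_a=0$. The number of $x$ with these sizes is
\[
\frac{m!}{(\mu!)^{N+1}}\prod_{a=0}^{N}\frac{\mu^{e_a}\,\mu!}{(\mu+e_a)!}.
\]
Each factor of the product lies between $(1-b/\mu)^b$ and $1$. Since $(N+1)b^2/\mu\le1/2$, the product lies between $1/2$ and $1$. So each choice of $f_x$ has probability at most $2b^{-N}$.
\end{proof}

Consider a decision tree whose queries are Boolean functions of at most two coordinates. The \emph{outcome} $L(x)$ is the set of all points of $\{0,\dots,N\}^m$ that follow the same computation path as $x$. A node $v$ is \emph{predictable} at $x$ if
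\[
\Pr\nolimits_y[f_y(v)=f_x(v)]>2N^6/b,\qquad\text{where $y$ is uniform on } L(x)\cap X.
\]

\begin{lemma}\label{lem:predict}
Suppose that $N$ exceeds a suitable absolute constant and that $N^2$ divides $b$. If the decision tree has depth at most $dm$, where $d\ge1$, then the expected number of predictable nodes is at most $25dN/\log N$.
\end{lemma}

\begin{proof}
Put $R=b/N^2$. Call $x$ \emph{interior} if $R\le f_x(v)<b-R$ for every $v$. By Lemma~\ref{lem:prior}, $x$ fails to be interior with probability at most $4/N$. Changing at most $R$ coordinates of an interior point gives a point of $X$.

\medskip\noindent\textbf{Step 1: most coordinates can move.}
Call coordinate $i$ \emph{light} if at most $\frac12\log N$ queries on the computation path involve it. At most $4dm/\log N$ coordinates are not light. Let $S_i(x)$ be the set of values that can replace $x_i$ without changing the outcome. Call $i$ \emph{free} if it is light and $|S_i(x)|>\log N$.

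Fix all coordinates except $i$. The answers to the queries involving $i$ form a prefix-free code for the outcomes that can still occur. So $i$ is light in at most $\sqrt N$ of these outcomes, and at most $\sqrt N\log N$ values of $x_i$ make $i$ light but not free. If some value of $x_i$ makes $x$ interior, then all $N+1$ values give points of $X$, and they are equally likely. Thus $i$ is light but not free with probability at most $4/N+(\log N)/\sqrt N$. For large $N$, the expected number of coordinates that are not free is therefore at most $5dm/\log N$.

\medskip\noindent\textbf{Step 2: most nodes can be crossed.}
Call a bucket \emph{poor} if it contains fewer than $\mu/4$ free coordinates. Every bucket has at least $\mu-b\ge\mu/2$ coordinates. By Step~1, the expected number of poor buckets is at most $20d(N+1)/\log N$.

Call a node $v$ \emph{crossed} if there are buckets $a\le v<a'$ such that at least $\mu/(4N)$ light coordinates satisfy
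\begin{equation}\label{eq:flip}
x_i\in\{a,a'\}\subseteq S_i(x).
\end{equation}
The uncrossed nodes cut the sequence of buckets into intervals. At most $(N+1)/\log N$ of these intervals have more than $\log N$ buckets. Every other interval consists of poor buckets. Indeed, suppose that one of its buckets has $\mu/4$ free coordinates. Each of them can move to a bucket outside the interval, and at least $\mu/(4N)$ of them can move to the same one. The node that bounds the interval on that side would then be crossed.

There are fewer uncrossed nodes than intervals. So the expected number of uncrossed nodes is at most $21d(N+1)/\log N$.

\medskip\noindent\textbf{Step 3: crossed nodes are rarely predictable.}
We show that, for each fixed $v$,
\begin{equation}\label{eq:rare}
\Pr[x\text{ is interior, and $v$ is crossed and predictable}]\le1/N.
\end{equation}
For each outcome, colour the light coordinates greedily with at most $N$ colours, so that no query on the computation path involves two coordinates of the same colour. For buckets $a\le v<a'$ and a colour $\gamma$, let $U(x)$ be the set of coordinates of colour $\gamma$ that satisfy~\eqref{eq:flip}. If $v$ is crossed, then for one of at most $N^3$ triples $(a,a',\gamma)$ we have
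\[
|U(x)|\ge\mu/(4N^2)\ge N^3R^2\ge8R^2.
\]

Fix a triple. The \emph{cube} of $x$ consists of the points obtained by setting each coordinate of $U(x)$ to $a$ or $a'$. Each query on the path involves at most one coordinate of colour $\gamma$. Hence a point $y$ that differs from $x$ only in coordinates of colour $\gamma$ lies in $L(x)$ exactly when $y_i\in S_i(x)$ for all such coordinates. So all points in the cube of $x$ have the same outcome, the same sets $S_i$ for $i$ of colour $\gamma$, and the same set $U$. The cubes therefore partition $\{0,\dots,N\}^m$.

Consider a cube $K$ with $u=|U|\ge8R^2$. Its \emph{layer} $\ell$ consists of the $\binom u\ell$ points in which $\ell$ coordinates of $U$ equal $a$. The function $f_y$ is the same for all $y$ in a layer, and different layers give different values of $f_y(v)$. Suppose that layer $\ell$ is interior, and assume by symmetry that $\ell\le u/2$. Then the layers $\ell+1,\dots,\ell+R$ lie in $X$. Each of them has size at least
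\[
\binom u\ell\left(\frac{u/2-R}{u/2+R}\right)^{R}\ge\binom u\ell\left(1-\frac{4R^2}{u}\right)\ge\frac12\binom u\ell .
\]
Thus an interior layer makes up at most a $2/R$ fraction of $K\cap X$.

Within one outcome, at most $b/(2N^6)$ values of $f_y(v)$ make $v$ predictable. So the interior points at which $v$ is predictable make up at most a fraction $\frac{b}{2N^6}\cdot\frac2R=N^{-4}$ of $K\cap X$. Summing over the cubes, and then over the triples, proves~\eqref{eq:rare}.

\medskip
Altogether, the expected number of predictable nodes is at most
\[
\frac{21d(N+1)}{\log N}+N\left(\frac4N+\frac1N\right)\le\frac{25dN}{\log N}.\qedhere
\]
\end{proof}

\subsection{The hard distribution}

Let $C$ be a sufficiently large integer. The tree is given by
\[
N_1=2^{C\lambda},\qquad N_t=2^{N_{t-1}^{10}}\quad(2\le t\le k),\qquad N_{k+1}=8N_k^7.
\]
Then $N_t^2$ divides $b_{t+1}$ for every $t\le k$. We have $\log(N_1^{20})=20C\lambda$, and $\log(N_t^{20})\le N_{t-1}^{20}$ for $2\le t\le k$. The hypothesis of Proposition~\ref{prop:bin} therefore gives $n\ge N_k^{20}\ge2^{k+5}N_{k+1}^2$.

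For $0\le t\le k$, put $\mu_t=\lfloor2^{-t-2}n/(N_t+1)\rfloor$. By the last inequality, $\mu_t\ge4N_tb_{t+1}^2$. The group $G_t$ has $m_t=(N_t+1)\mu_t$ asks, so $2^{-t-3}n\le m_t\le2^{-t-2}n$. Before padding there are fewer than $n$ orders.

\paragraph{Quantities.} Starting from $Z_{k+1}=1$, put $\alpha_t=\beta_t=\mu_tZ_{t+1}$ and $Z_t=(\mu_t+b_{t+1})Z_{t+1}$. Every ask of $G_t$ has quantity $Z_{t+1}$. All quantities are at most $Z_0\le n^{k+1}$.

\paragraph{Prices.} Choose $x^t$ uniformly from $X_t=X(N_t,b_{t+1},\mu_t)$, independently for each $t$. The $i$th ask of $G_t$ has price $x^t_iN_{k+1}/N_t$. The bid $r_u$ has price $u$, the top bid has price $N_{k+1}$, and the padding has price $N_{k+1}+1\le n$. Define the path by
\[
c_{t+1}=f_{x^t}(v_t).
\]
The $i$th ask of $G_t$ has price at most $v_{k+1}$ exactly when $x^t_i\le v_t$. There are $\mu_t(v_t+1)-c_{t+1}$ such asks. So~\eqref{eq:supply} holds, and Lemma~\ref{lem:pointer} applies.

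\subsection{Proof of Proposition~\ref{prop:bin}}

Fix a deterministic algorithm. For $1\le t\le k$ and fixed $(x^s)_{s\ne t}$, we define a decision tree on $x^t$ that simulates the first $t$ rounds. It makes those queries that involve $G_t$, with one addition. When a query involves an ask of $G_t$ and an ask of $G_0\cup\dots\cup G_{t-1}$, the tree evaluates it $N_{t-1}+1$ times, replacing the price of the latter ask by each multiple of $N_{k+1}/N_{t-1}$ from $0$ to $N_{k+1}$. The true price is one of these multiples. The depth of the tree is at most
\[
(N_{t-1}+1)t\lambda n\le d_tm_t,\qquad\text{where } d_t=t2^{t+4}\lambda N_{t-1}.
\]
For $t=0$ we use the tree that makes no queries.

Let $L_t$ be the outcome of $x^t$ in this tree, and let $P_t$ be the set of predictable nodes. Put $W_t=(L_t,(x^s)_{s\ne t})$. We need two facts.

\begin{itemize}
\item[(a)] $W_t$ determines $v_t$ and the answers in the first $t$ rounds. Given $W_t$, the point $x^t$ is uniform on $L_t\cap X_t$.
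\item[(b)] For $t\ge1$, $W_{t-1}$ determines $P_t$.
\end{itemize}

Fact (a) holds because the groups are independent and the outcomes of a decision tree partition its inputs. For (b), note that $W_{t-1}$ determines the queries of the first $t$ rounds, and contains $x^t,\dots,x^k$. Thanks to the additional evaluations, the set $L_t$ is determined by these data, with no further reference to $x^0,\dots,x^{t-1}$. Finally, $P_t$ is a function of $L_t$ and $x^t$.

By Lemma~\ref{lem:prior}, $P_0$ is empty. Let $t\ge1$, and condition on $W_{t-1}$. This fixes $v_{t-1}$ and $P_t$. At most $|P_t|$ values of $c_t$ give $v_t\in P_t$. By (a), each value of $c_t$ for which $v_{t-1}\notin P_{t-1}$ has conditional probability at most $2N_{t-1}^6/b_t$. Lemma~\ref{lem:predict} now gives
\[
\Pr[v_{t-1}\notin P_{t-1},\ v_t\in P_t]\le\frac{2N_{t-1}^6}{b_t}\,\E|P_t|\le\frac{50N_{t-1}^7d_t}{\log N_t}=\frac{800\,t2^t\lambda N_{t-1}^8}{\log N_t}.
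\]
For $t=1$ this equals $1600/C$. For $t\ge2$ it equals $800\,t2^t\lambda/N_{t-1}^2$, where $N_{t-1}\ge2^{C\lambda(t-1)}$. If $C$ is large, these bounds sum to at most $1/4$ for every $\lambda\ge1$. Hence $\Pr[v_k\in P_k]\le1/4$.

By (a), $W_k$ determines both $v_k$ and the output. The output is then correct for at most one value of $c_{k+1}$. So the probability that the output is correct and $v_k\notin P_k$ is at most $2N_k^6/b_{k+1}=1/4$. The algorithm is correct with probability at most $1/2$.\qed

\section{Uniform price matching in few rounds}\label{sec:alg}

\subsection{Reduction to weighted selection}

We use a multi-unit form of the order statistic rule of~\cite{WWW98}. Assume that $B$ is nonempty, and arrange all orders in one sequence by increasing price. At equal prices, the asks come first, by increasing timestamp, and the bids follow, by decreasing timestamp. One price comparison decides which of two orders comes first. Replace each order by as many consecutive units as its quantity, and put $\tau=\vol(B)$. The order containing the $\tau$th unit is called \emph{marginal}.

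\begin{lemma}\label{lem:marginal}
The marginal order and the set of orders preceding it determine a solution to the matching problem, with no further queries.
\end{lemma}

\begin{proof}
Suppose that the first $\tau$ units include $V$ ask units. They then include $\tau-V$ bid units, so exactly $V$ bid units come later. Pair these ask units and these later bid units arbitrarily, at the price of the marginal order. This is a uniform matching. It is fair, because along the sequence the asks become less competitive and the bids become more competitive.

For any price $p$, the orders priced below $p$ and the asks priced at $p$ form a prefix of the sequence. If this prefix has at most $\tau$ units, at most $V$ ask units accept $p$. Otherwise, at most $V$ bid units accept $p$. Hence $V=\OPT$.
\end{proof}

Our algorithms maintain an interval of \emph{live} orders that contains the marginal order, together with the set of orders preceding this interval. Whenever the live orders have been divided into subintervals, the quantities tell us which subinterval to keep. To \emph{split at a set of pivots} means to compare every live order with every pivot. If the marginal order is a pivot, we are done, and we say that no live order remains. Otherwise, only the orders strictly between its neighbouring pivots stay live.

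\subsection{Comparisons}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:one}]
Put $T=96\,n^{1+1/(2^k-1)}$. Let $m_j$ be the number of live orders after round $j$, with $m_0=n$. In round $j$, if $m=m_{j-1}>0$, split at a uniformly random set of $s=\min\{m,\lfloor2^{-j}T/m\rfloor\}$ live orders. This takes at most $T$ comparisons in total.

If $s=m$, then $m_j=0$. Suppose that $s<m$. An order at distance $i-1$ from the marginal order stays live only if $i$ specified orders are not pivots. Therefore
\[
\E[m_j\mid m_{j-1}=m]\le2\sum_{i=1}^{m}\Bigl(1-\frac im\Bigr)^{s}\le\frac{2m}{s+1}\le\frac{2^{j+1}m^2}{T}.
\]
Apply Markov's inequality with failure probability $2^{-j}/3$ in round $j$. With probability at least $2/3$, we get $m_j\le6\cdot4^jm_{j-1}^2/T$ for all $j$. In terms of $y_j=96\cdot4^jm_j/T$, this says $y_j\le y_{j-1}^2$. Since $y_0=n^{-1/(2^k-1)}$, we obtain $y_k\le y_0^{2^k}=96/T$. Thus $m_k\le4^{-k}$, so $m_k=0$, and Lemma~\ref{lem:marginal} applies.
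\end{proof}

\subsection{Binary queries}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:two}]
A price can be read in one round with $O(\log n)$ queries, so we may assume that $n$ is large. Number the rounds $0,\dots,k$. In round $0$, read the prices of a uniformly random set of $s=\lceil\sqrt n\rceil$ orders. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ the following holds for every interval of the sequence: its share of all orders and its share of the sample differ by at most $n^{-1/5}$. We assume this event, and stop the algorithm if it would exceed the bound derived below.

For $1\le j\le k$, put $\theta_j=\log^{(k+1-j)}n$. Then $\theta_1>1$, $\theta_{j+1}=2^{\theta_j}$, and $\theta_k=\log n$. In round $j$, for $1\le j<k$, use sampled orders as boundaries to divide the live interval into at most $4^{\lceil\theta_j\rceil}$ subintervals, each with at most $\lceil s/4^{\theta_j}\rceil$ sampled orders. The prices of the boundaries are known. So the subinterval of a live order is a known function of its own price, and $2\lceil\theta_j\rceil$ queries reveal it. After this round, the number of live orders is at most
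\[
n\bigl(\theta_{j+1}^{-2}+1/s+n^{-1/5}\bigr)=O(n/\theta_{j+1}^2).
\]
In round $k$, read all live prices, using $O(\theta_k)$ queries each, and apply Lemma~\ref{lem:marginal}. The total number of queries is
\[
O\Bigl(\sqrt n\log n+n\theta_1+\sum_{j=2}^k n/\theta_j\Bigr)=O(n\log^{(k)}n).\qedhere
\]
\end{proof}

\subsection{Bounded quantities}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
At least one round is needed. Take $\lambda=O(1)$ in Propositions~\ref{prop:comp} and~\ref{prop:bin}. They exclude $k$ rounds whenever $k\le q-2$ and, respectively, $k\le\log\log n-O(1)$ or $k\le\log^* n-O(1)$. This proves the lower bounds.

The two algorithms above make $O(n)$ queries in $O(\log\log n)$ and $O(\log^* n)$ rounds. Dividing their rounds into batches of at most $n$ queries adds $O(1)$ rounds. It remains to give a comparison algorithm with $O(q)$ rounds. We use the sampling step of Floyd and Rivest~\cite{FR75}, weighted by quantity, and assume that $n$ is large.

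Let $W$ be the total live quantity. View the live orders as consecutive subintervals of $(0,W]$ whose lengths are their quantities, and let $z$ be the known position of the $\tau$th unit in this interval. A \emph{phase} draws $s=\lfloor\sqrt n\rfloor$ live orders independently, with probabilities proportional to their quantities. This is the same as drawing $s$ uniform points of $(0,W]$. One round sorts the sample. Put $\Delta=s^{2/3}$, and take as pivots the sampled orders of ranks $\lfloor sz/W-\Delta\rfloor$ and $\lceil sz/W+\Delta\rceil$, omitting a rank that lies outside $\{1,\dots,s\}$. Two further rounds split at these pivots.

By Chebyshev's inequality, with probability $1-O(s^{-1/3})$ the number of sample points up to each of $z$ and $z\pm2\Delta W/s$ is within $\Delta/2$ of its mean. In that case, on each side of $z$, a pivot point or an end of $(0,W]$ lies within distance $2\Delta W/s$ of $z$. The live quantity then drops to at most $4\Delta W/s\le n^{-1/7}W$. Initially $W\le n^{q+1}$, so the expected number of phases is $O(q)$. By Markov's inequality, $O(q)$ phases suffice with probability at least $2/3$.
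\end{proof}

\section{Conclusions}\label{sec:concl}

Quantities do not change the order of the running time of uniform price matching, but they do change how adaptive a randomized algorithm has to be. Some questions remain.

\begin{itemize}
\item The two bounds in Theorem~\ref{thm:two} differ by one round, which our algorithm spends on learning how the prices are distributed. What is the exact $k$-round complexity in the binary query model?
\item Theorem~\ref{thm:three} determines the dependence on $q$ up to a constant factor. What is the least exponent $q$ for which $k$ rounds require a superlinear number of comparisons?
\item Theorem~\ref{thm:two} assumes polynomially bounded prices. How does the number of rounds in the binary query model grow with the range of the prices?
\end{itemize}

\end{document}
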